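# Strong Absolute Expediency Is Necessary and Sufficient for Efficient ε-Optimality

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A reward-penalty learning algorithm with absorbing barriers and Lipschitz updating functions can be tuned to reach each given accuracy, with confidence $1-\delta$, in $O(\log(1/\delta))$ trials if and only if it is strongly absolutely expedient. When the relative reward steps are bounded below, every other algorithm needs at least order $\log^2(1/\delta)$ trials. This order is attained whenever there are three or more actions.

## 1. INTRODUCTION

Learning automata theory uses two standards of behavior. Absolute expediency is a one-step property: the average probability of success must increase in expectation at every stage. ε-Optimality is a long-run property: this probability must end up close to its maximum. The second is the goal, and the first is the usual means of reaching it. Narendra and Thathachar [2] asked in 1974 whether ε-optimality in turn implies absolute expediency.

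We answer this question for the general class of algorithms of Meybodi and Lakshmivarahan [1], with Lipschitz updating functions. If the number of trials is unlimited, the answer is negative in a strong sense: even an optimal algorithm can behave almost arbitrarily away from the boundary of the simplex. If the number of trials must have the statistically optimal order $\log(1/\delta)$, where $\delta$ is the probability of error, the answer is positive. The algorithms that attain this order are exactly the strongly absolutely expedient ones.

Absolute expediency is due to Lakshmivarahan and Thathachar [3]. It was characterized for wider classes by Aso and Kimura [5], in [1], and by Börgers, Morales, and Sarin [9]. Its strong form, which also constrains the boundary, was introduced in [1]. Long-run guarantees were deduced from such one-step properties by Norman [6], Lakshmivarahan and Thathachar [4], Meybodi and Lakshmivarahan [1], and Oyarzun and Ruf [10]. Our sufficiency proof follows that work. The new part is the converse.

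Nonabsorbing algorithms [8] and estimator algorithms [11] can be ε-optimal without being absolutely expedient, but they lie outside the class considered here. For procedures with unrestricted memory, the order $\log(1/\delta)$ is attainable and cannot be improved [12, 13]. Recent work on memoryless policy gradient methods, such as [14, 19], analyzes particular algorithms. We borrow change of measure from Lai and Robbins [15], and a homotopy from Krasnosel'skii [16], which we apply to the environment rather than to the state. The example in Section 5 rests on escape from unstable equilibria, studied by Kifer [17] and Pemantle [18].

Section 2 states the problem. Sufficiency is proved in Section 3, and necessity in Section 4. Section 5 treats algorithms that are not absolutely expedient.

## 2. LEARNING ALGORITHM AND STATEMENT OF PROBLEM

Consider $M\ge2$ coins with unknown success probabilities $D=(d_1,\dots,d_M)\in(0,1)^M$. We call $D$ *admissible* if its components are distinct; no ordering is assumed. Let $S_M$ be the unit simplex, $S_M^0$ its interior, and $e_1,\dots,e_M$ its vertices. Write $\mathbf 1=(1,\dots,1)$, $H=\{x:\mathbf 1\cdot x=0\}$, and $p_J=\sum_{j\in J}p_j$. Norms are Euclidean, and $\Delta$ denotes a one-step increment. Expectations of increments are conditional on the past.

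At stage $k$ one coin is drawn from the distribution $p(k)\in S_M$ and tossed. Put $\eta(k)=D\cdot p(k)$. Given functions $f^i_s,g^i_s$ on $S_M$ for $i\ne s$, define

$$F_i(p)=\sum_{s\ne i}f^i_s(p)(e_i-e_s),\qquad G_i(p)=\sum_{s\ne i}g^i_s(p)(e_s-e_i).$$

When coin $i$ is tossed, the algorithm of [1] sets

$$p(k+1)=\begin{cases}p(k)+\theta F_i(p(k))&\text{after success,}\\ p(k)+\theta G_i(p(k))&\text{after failure.}\end{cases}\tag{1}$$

It is of reward-inaction type if $g\equiv0$, of inaction-penalty type if $f\equiv 0$, and of reward-penalty type otherwise. We assume the following throughout.

(R.1) $0\le f^i_s\le p_s$, $g^i_s\ge0$, and $\sum_{s\ne i}g^i_s\le p_i$.

(R.2) $g^i_s(p)=0$ when $p_s=0$.

(R.3) All $F_i,G_i$ are Lipschitz with a constant $K\ge1$, and $0<\theta\le1/(4K)$.

Condition (R.1) is the consistency condition of [1]. Condition (R.2) makes every face absorbing, as in [1, Remark 5]. Condition (R.3) strengthens the continuity assumed there and limits the step length. It follows that the support of $p(k)$ never changes, and that

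$$\Delta p_s\ge-\theta p_s,\qquad |\Delta p_J|\le\theta,\qquad |\Delta p|^2\le2\theta^2.\tag{2}$$

DEFINITION 1. The algorithm is

(a) *strongly absolutely expedient* if $E\Delta\eta\ge0$ for all $p\in S_M$ and $D\in(0,1)^M$, with strict inequality unless $D$ is constant on the support of $p$;

(b) *ε-optimal* if, for every admissible $D$, every $p(0)\in S_M^0$, and every $\varepsilon>0$, we have $\liminf_kE\eta(k)\ge\max_jd_j-\varepsilon$ for all small $\theta$;

(c) *optimal* for a given $\theta$ if $E\eta(k)\to\max_jd_j$ for all such $D$ and $p(0)$.

REMARK 1. In [1] strict inequality is required only for admissible $D$. Our version also covers ties, and so implies that of [1]. The two agree if $f^i_s+g^i_s>0$ whenever $p_ip_s>0$, as in Example 1 of [1]. This follows from (5) below.

DEFINITION 2. For $0<\varepsilon<1$ let

$$\mathcal E(\theta,k,\varepsilon)=\sup\operatorname{Prob}[\eta(l)<d_j-\varepsilon],\tag{3}$$

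where the supremum is over $l\ge k$, admissible $D$, coins $j$, and $p(0)\in S_M^0$ with $p_j(0)\ge\varepsilon$. The *sample complexity* $N(\varepsilon,\delta)$ is the least $k$ such that $\mathcal E(\theta,k,\varepsilon)\le\delta$ for some permitted $\theta$. It is infinite if there is no such $k$. The algorithm is *efficiently ε-optimal* if, for every $\varepsilon$,

$$N(\varepsilon,\delta)=O(\log(1/\delta))\qquad\text{as }\delta\to0.$$

Thus the designer may choose $\theta$ freely from $\varepsilon$ and $\delta$. The algorithm must then come within $\varepsilon$ of every coin that was given initial probability at least $\varepsilon$.

REMARK 2. The probability in (3) is a finite sum of nonnegative continuous functions of $(p(0),D)$, each multiplied by the indicator of an open set. It is therefore lower semicontinuous. Hence the supremum is unchanged if we allow all $D\in(0,1)^M$ and all $p(0)\in S_M$ with $p_j(0)\ge\varepsilon$. We use this without further mention.

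STATEMENT OF PROBLEM. Determine which algorithms (1) are efficiently ε-optimal, and how many more trials the others need.

## 3. CONVERGENCE AT AN EXPONENTIAL RATE

We first put the conditions of [1] in vector form. Define

$$u(p)=\sum_ip_iF_i(p),\qquad v(p)=\sum_ip_iG_i(p),\qquad w_{is}=p_i(f^i_s+g^i_s).$$

Note that $w_{is}=0$ unless $p_ip_s>0$. The mean motion is $E\Delta p=\theta b(p,D)$, where

$$b(p,D)=L(p)D+v(p),\qquad L(p)D=\sum_{i\ne s}d_iw_{is}(e_i-e_s).\tag{4}$$

In particular, $b(p,d\mathbf 1)=d\,u(p)+(1-d)v(p)$. Consider the conditions

(S.1) $u\equiv0$;

(S.2) $v\equiv0$;

(S.3) $w(J,p):=\sum_{i\in J,\,s\notin J}w_{is}>0$ whenever $0<p_J<1$.

The first two are the conditions of the same names in [1], with the $i$th equation of (S.1) multiplied by $p_i$. Apart from the treatment of ties, the next lemma is Theorem 2 of [1].

LEMMA 1. *The algorithm is strongly absolutely expedient if and only if* (S.1)–(S.3) *hold.*

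*Proof.* The function $D\mapsto D\cdot b(p,D)$ vanishes at $d\mathbf 1$, and its gradient there is $b(p,d\mathbf 1)$. If the function is nonnegative, this gradient is zero for every $d\in(0,1)$. This gives (S.1) and (S.2).

Under these two conditions $L\mathbf 1=u-v=0$, that is, $\sum_sw_{is}=\sum_sw_{si}$ for each $i$. Hence $w(J,p)=w(J^c,p)$, and

$$D\cdot b(p,D)=\sum_{i\ne s}w_{is}d_i(d_i-d_s)=\frac12\sum_{i\ne s}w_{is}(d_i-d_s)^2.\tag{5}$$

This is positive for every $D$ that is nonconstant on the support of $p$ exactly when (S.3) holds at $p$. ∎

The next proof uses Norman's exponential function [6], as in [1].

THEOREM 1. *Under* (S.1)–(S.3), *for every $\varepsilon$ there is a constant $C$ such that*

$$\mathcal E(\theta,k,\varepsilon)\le3\exp\left(-\frac{\varepsilon^2}{32M\theta}\right)\qquad\text{for }k\ge C/\theta.$$

*In particular, the algorithm is efficiently ε-optimal.*

*Proof.* Fix $D$, $j$, and $p(0)$ as in (3), and put $\gamma=\varepsilon/(2M)$. The interval $(d_j-\varepsilon/2,d_j)$ contains $M$ disjoint open intervals of length $\gamma$, and one of them contains no $d_i$. Let $J$ be the set of coins above that interval, and let $y=p_J$. Then $y(0)\ge\varepsilon$, and $y\ge1-\varepsilon/2$ implies $\eta\ge d_j-\varepsilon$.

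Write $w=w(J,p)=w(J^c,p)$. From (1) and (4),

$$E\Delta y\ge\theta\gamma w,\qquad E|\Delta y|\le2\theta w.\tag{6}$$

By (2), $E(\Delta y)^2\le2\theta^2w$. Put $\lambda=\gamma/(4\theta)$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,

$$Ee^{-\lambda\Delta y}\le1-\gamma^2w/8.\tag{7}$$

Let $\mu$ be the minimum of $w(J,p)$ over all $J$ and $p$ with $\varepsilon/2\le p_J\le1-\varepsilon/4$. It is positive by (S.3). Put $k_0=\lceil4/(\gamma\mu\theta)\rceil$. From any initial state, (7) gives the following two bounds.

(I) The probability that $y$ ever falls $\varepsilon/4$ or more below its initial value is at most $e^{-\lambda\varepsilon/4}$.

(II) The probability that $y$ stays in $[\varepsilon/2,1-\varepsilon/4]$ through stage $k_0$ is at most $e^{\lambda-\gamma^2\mu k_0/8}\le e^{-\lambda}$.

Apply (I) at the start, and again when $y$ first exceeds $1-\varepsilon/4$. Together with (II), this shows that $y(l)\ge1-\varepsilon/2$ for all $l\ge k_0$, except with probability at most $3e^{-\lambda\varepsilon/4}$. This is the stated bound. For the last assertion, take $\theta=\varepsilon^2/(32M\log(3/\delta))$. ∎

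## 4. NECESSITY OF STRONG ABSOLUTE EXPEDIENCY

In the three propositions of this section we assume only that

$$\liminf_{\delta\to0}\frac{N(\varepsilon,\delta)}{\log(1/\delta)}<\infty\qquad\text{for every }\varepsilon.\tag{8}$$

For each $\varepsilon$ there are then $c\in(0,1]$ and a sequence $(\theta_n,k_n)$ such that

$$k_n\to\infty,\qquad\mathcal E(\theta_n,k_n,\varepsilon)\le e^{-ck_n}.\tag{9}$$

Nothing has been assumed about the relation between $\theta_n$ and $k_n$. We first show that $\theta_n$ must be $O(1/k_n)$. The idea is that an exponentially small error requires an inferior coin to be tossed a positive fraction of the time. While that coin is still being tossed, a run of $O(1/\theta)$ misleading outcomes can undo what has been learned.

PROPOSITION 1. *If $\varepsilon\le1/16$, every sequence satisfying* (9) *has $\sup_n\theta_nk_n<\infty$.*

*Proof.* Suppose that $\theta_nk_n\to\infty$ along a subsequence. Take $n$ large and drop it from the notation.

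We work on the edge joining $e_1$ and $e_2$, with $y=p_1$ and $d_2=1/2$. Let $P^+$ and $P^-$ be the laws of the process for $d_1=3/4$ and $d_1=1/4$. For $y(0)\in I=[1/3,2/3]$ and $l\ge k$, (9) gives

$$P^+[y(l)<1/3]\le e^{-ck},\qquad P^-[y(l)\ge1/3]\le e^{-ck}.\tag{10}$$

Put $\alpha=c/10$.

*Step 1: the process can climb.* An outcome is a choice of coin together with the result of its toss. Each of the four outcomes acts by a map $y\mapsto y+\theta h(y)$ with $h$ $K$-Lipschitz, and these maps are increasing.

Suppose that no outcome raises $y$ at some $y_0\in(0,1)$. Then $[0,y_0]$ is invariant for every permitted $\theta$. Starting from $y_0$ under $P^+$, we have $d_1-\eta\ge(1-y_0)/4$ forever. This contradicts (8) at a sufficiently small value of the accuracy parameter.

By compactness, there is therefore $m>0$ such that at every $y\in[\alpha,1/3]$ some outcome raises $y$ by at least $m\theta$. That outcome has probability at least $\alpha/4$. So from any $y\ge\alpha$, the process reaches $[1/3,1]$ within $\lceil1/(m\theta)\rceil\le k$ stages with $P^-$-probability at least $e^{-C/\theta}$. Here $C$ does not depend on $n$.

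*Step 2: the process descends slowly.* Start in $I$, and let $\nu$ be the number of tosses of coin 1 in the first $k$ stages. The likelihood ratio of $P^-$ to $P^+$ on these stages is at most $3^\nu$. Splitting according to whether $y(k)\ge1/3$, we obtain from (10)

$$P^-[\nu\le ck/2]\le e^{-ck}+3^{ck/2}e^{-ck}\le1/5.$$

Hence $E^-\sum_{l<k}y(l)=E^-\nu\ge4\alpha k$. The terms with $l<\alpha k$ or $y(l)<\alpha$ contribute at most $2\alpha k+1$. Therefore

$$P^-[\,y(l)\ge\alpha\text{ for some }l\in[\alpha k,k]\,]\ge\alpha.$$

If $y(0)>2/3$, the process either stays above $2/3$ through stage $k$ or enters $I$ by then, since its steps are at most $1/4$. So the same bound holds for every $y(0)\ge1/3$, with $[\alpha k,2k]$ in place of $[\alpha k,k]$.

*Step 3: repetition.* By Steps 1 and 2, from any $y\ge1/3$ the process is again in $[1/3,1]$ at some stage in $[\alpha k,3k]$, with probability at least $\alpha e^{-C/\theta}$. Start at $y=1/2$ and repeat this $r=\lceil1/\alpha\rceil$ times, using the strong Markov property. With (10) we get

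$$(\alpha e^{-C/\theta})^r\le P^-[\,y(l)\ge1/3\text{ for some }l\in[k,3rk]\,]\le3rk\,e^{-ck}.$$

Thus $c\le rC/(\theta k)+o(1)$, which is a contradiction. ∎

Let $\varphi_t(p,D)$ be the solution of $\dot\varphi=b(\varphi,D)$ with $\varphi_0=p$. The field is Lipschitz, and its Euler polygons stay in the face containing $p$. So the solution exists for $t\ge0$, is unique, and is continuous in $(t,D)$. Since $b_s\ge-p_s$, it has the same support as $p$.

PROPOSITION 2. *For every $\varepsilon\le1/16$ there is $t\ge0$ such that*

$$D\cdot\varphi_t(p,D)\ge d_j-\varepsilon\qquad\text{whenever }D\in(0,1)^M\text{ and }p_j\ge\varepsilon.\tag{11}$$

*Proof.* By Proposition 1 we may assume in (9) that $\theta_nk_n\to t$. Then $\theta_n\to0$. The martingale part of $p(k)-p(0)$ has second moment at most $2\theta^2k$. Gronwall's inequality gives the usual small-step estimate (compare [7])

$$E|p(k)-\varphi_{\theta k}(p,D)|\le(2\theta\sqrt k+C\theta^2k)\,e^{C\theta k}.$$

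Hence $p(k_n)\to\varphi_t(p,D)$ in probability. If (11) failed, $\operatorname{Prob}[\eta(k_n)<d_j-\varepsilon]$ would tend to one, contrary to (9). ∎

The time $t$ in (11) is the same for all environments. This lets us pass from the flow at time $t$ to its initial velocity by a homotopy.

PROPOSITION 3. *Conditions* (S.1)–(S.3) *hold.*

*Proof.* They are trivial at a vertex. Fix any other point $p$. After discarding the coins outside its support, we may assume that $p\in S_M^0$.

(i) *If $D$ is not constant, then $b(p,D)\ne0$, and $\varphi_s(p,D)\ne p$ for all $s>0$.* Otherwise the forward orbit of $p$ is a point or a closed curve, and hence a compact subset of $S_M^0$. On this set $\max_jd_j-D\cdot\varphi$ has a positive minimum. This contradicts (11) for small $\varepsilon$.

(ii) Fix $d\in(0,1)$ and $0<r<\min(d,1-d)$. Let $B=\{x\in H:|x|\le r\}$. On its boundary $\partial B$ in $H$, the function $\max_jx_j-x\cdot p$ has a positive minimum. Choose $\varepsilon$ smaller than this minimum, than $1/16$, and than every $p_j$. With $t$ from Proposition 2,

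$$x\cdot\big(\varphi_t(p,d\mathbf 1+x)-p\big)>0\qquad(x\in\partial B).\tag{12}$$

In particular $t>0$. For $0\le s\le t$ define $h_s:B\to H$ by

$$h_s(x)=\int_0^1b\big(\varphi_{s\sigma}(p,d\mathbf 1+x),\,d\mathbf 1+x\big)\,d\sigma.$$

This is continuous in $(s,x)$, and

$$h_0(x)=b(p,d\mathbf 1+x),\qquad h_s(x)=\frac{\varphi_s(p,d\mathbf 1+x)-p}{s}\quad(s>0).$$

By (i), no $h_s$ vanishes on $\partial B$. By (12), no convex combination of $h_t$ and the identity vanishes there. So $h_0$ has Brouwer degree one on $B$, and it has a zero in $B$.

By (i) this zero can only be $x=0$. Thus $d\,u(p)+(1-d)v(p)=0$. Since $d$ is arbitrary, $u(p)=v(p)=0$.

(iii) Suppose that $w(J,p)=0$ for a nonempty proper set $J$. By (ii), $\sum_sw_{is}=\sum_sw_{si}$ for every $i$. Hence $w(J^c,p)=0$ as well, and $L(p)\mathbf 1_J=0$, where $\mathbf 1_J$ is the indicator of $J$. Then $b(p,(\mathbf 1+\mathbf 1_J)/3)=0$, contrary to (i). ∎

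We can now state the main result.

THEOREM 2. *For every algorithm* (1) *satisfying* (R.1)–(R.3), *the following are equivalent.*

(a) *It is strongly absolutely expedient.*

(b) *It satisfies* (S.1)–(S.3).

(c) *It is efficiently ε-optimal.*

*If these conditions fail, then $N(\varepsilon,\delta)/\log(1/\delta)\to\infty$ as $\delta\to0$, for all sufficiently small $\varepsilon$.*

*Proof.* Lemma 1 gives (a) ⇔ (b), and Theorem 1 gives (b) ⇒ (c). Condition (c) implies (8), which implies (b) by Proposition 3. Finally, if (8) fails at one $\varepsilon$, it fails at every smaller one, because $N$ is nonincreasing in $\varepsilon$. ∎

REMARK 3. The theorem covers all three types of algorithm. Rewards and penalties must each be balanced separately: a defect in (S.1) cannot be offset by a defect in (S.2).

REMARK 4. Up to the end of step (ii), this section uses only (R.3), the bounds (2), and the invariance of the support. It does not use the signs of $f^i_s$ and $g^i_s$. So for any rule of the form (1) with these three properties, efficiency forces $b(p,D)=L(p)D$, with $L(p)\mathbf 1=0$ and $L(p)$ invertible on $H$ at interior points. The mean motion is then a linear transform of the gradient of $\eta$. The sign conditions of [1] turn this into absolute expediency, through (5).

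## 5. ε-OPTIMALITY WITHOUT ABSOLUTE EXPEDIENCY

We now measure the loss of efficiency under the condition

$$f^i_s(p)\ge\beta p_s\qquad\text{for all }i\ne s\text{ and }p\in S_M,\tag{13}$$

where $0<\beta\le1$. The linear reward-inaction algorithm satisfies (13). No further condition is placed on the penalties. Note that (13) implies (S.3). Put $\kappa=\beta/(20K)$.

PROPOSITION 4. *If* (13) *holds and the algorithm is not strongly absolutely expedient, there are $p^0\in S_M$ and $D^0\in(0,1)^M$ such that $b(p^0,D^0)=0$ and $D^0$ is not constant on the support of $p^0$.*

*Proof.* Restrict to a face of least dimension on which $(u,v)$ is not identically zero, and call it $S_M$. Then $M\ge2$, and $u=v=0$ on its boundary. For interior $p$, the matrix $-L(p)^T$ generates an irreducible Markov chain. So $L(p)$ has range $H$ and a one-dimensional kernel. Let

$$Z=\{p\in S_M^0:\ b(p,D)=0\text{ for some }D\in(0,1)^M\}.$$

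Since $L(p)$ is continuous and maps onto $H$, the set $Z$ is open.

We show that $Z$ is not empty. Let $q$ be the center of the face $p_M=0$, and let $H'=\{x\in H:x_M=0\}$. Consider

$$p=(1-t)q+te_M,\qquad D=(d,\dots,d,1-d)+x,$$

with $\kappa\le d\le1-\kappa$ and $x\in H'$. At $t=0$ we have $b=L(q)x$, and $L(q)$ is invertible on $H'$ by (5). For small $t$, the projection of $b$ on $H'$ therefore vanishes at a unique $x=x(t,d)$. This solution is continuous in $d$ and tends to zero uniformly as $t\to0$. (If $M=2$, then $x=0$.) Fix $t\in(0,1/2]$ so small that $|x(t,d)|\le\kappa/2$ for all $d$.

The last component of $b$ is

$$b_M=t\sum_{s<M}\big[d_Mf^M_s-(1-d_M)g^M_s\big]+\sum_{s<M}p_s\big[(1-d_s)g^s_M-d_sf^s_M\big].$$

By (R.2) and (R.3), $g^s_M\le2Kt$. Using also (R.1) and (13), we find

$$b_M/t\ge(1-\kappa)\beta/2-3\kappa>0\qquad\text{at }d=\kappa,$$

$$b_M/t\le\kappa+4K\kappa-(1-2\kappa)\beta/2<0\qquad\text{at }d=1-\kappa.$$

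At some intermediate $d$ we have $b_M=0$, and hence $b=0$. So $Z\ne\emptyset$.

Suppose that every zero of $b$ in $S_M^0\times(0,1)^M$ has constant $D$. For $p\in Z$ the solutions $D\in\mathbb R^M$ form a line meeting the open cube, and this line must be the diagonal. Thus $Z=\{p\in S_M^0:u(p)=v(p)=0\}$, which is closed in $S_M^0$. By connectedness $Z=S_M^0$, contrary to the choice of the face. ∎

THEOREM 3. *Suppose that* (13) *holds and the algorithm is not strongly absolutely expedient. Then there is $c>0$ such that, for all small $\varepsilon$ and $\delta$,*

$$N(\varepsilon,\delta)\ge c\log^2(1/\delta).$$

*If* (S.1) *or* (S.2) *fails on an edge, in particular if $M=2$, then $N(\varepsilon,\delta)\ge\delta^{-c}$.*

*Proof.* Let $\mathcal E(\theta,k,\varepsilon)\le\delta$.

*Step 1: the step length is small.* On the edge joining $e_1$ and $e_2$, take $y(0)=p_1(0)=1/8$, $d_1=1-\kappa/2$, and $d_2=1-\kappa$. Let $\tilde y$ be the process obtained by tossing coin 2 at every stage. Since $g^2_1\le Ky$ on the edge,

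$$E\Delta\tilde y\le\theta[\kappa K-(1-\kappa)\beta]\tilde y\le-\beta\theta\tilde y/2.$$

By the maximal inequality and Markov's inequality, with probability at least $1/2$ we have both $\sup_l\tilde y(l)\le1/2$ and $\sum_l\tilde y(l)\le1/(\beta\theta)$. The probability that the actual process never tosses coin 1 and keeps $y\le1/2$ is therefore

$$E\Big[1_{\{\sup\tilde y\le1/2\}}\prod_l(1-\tilde y(l))\Big]\ge\tfrac12e^{-2/(\beta\theta)}.$$

On this event $d_1-\eta\ge\kappa/4$ forever. For $\varepsilon<\kappa/4$ it follows that

$$\frac1\theta\ge\frac\beta2\log\frac1{2\delta}.\tag{14}$$

*Step 2: the process can linger.* Take $(p^0,D^0)$ from Proposition 4, and work in the face that has $p^0$ in its interior. Let $R:H\to\mathbb R^M$ be a right inverse of $L(p^0)$. Put

$$z=p-p^0,\qquad D(p)=D^0-\Lambda Rz.$$

Then $b(p,D(p))=b(p,D^0)-\Lambda L(p)Rz$. Choose $\Lambda$ large and then $r$ small, so that the ball $|z|\le r$ is interior, $D(p)$ stays in a compact subset of $(0,1)^M$ on it, and

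$$z\cdot b(p,D(p))\le-|z|^2\qquad(|z|\le r).$$

Start at $p^0$, and let $\tau$ be the exit time from this ball. Let $P$ be the law of the first $k$ stages in the environment $D^0$. Let $Q$ be their law when $D(p(l))$ is used for $l<\tau$, and $D^0$ afterwards. Under $Q$ we have $E\Delta|z|^2\le-2\theta|z|^2+2\theta^2$ before $\tau$. Summing gives

$$r^2Q[\tau\le k]+2\theta E_Q\sum_{l<\min(\tau,k)}|z(l)|^2\le2\theta^2k.\tag{15}$$

If $k>r^2/(4\theta^2)$, the first assertion follows from (14). Otherwise (15) gives $Q[\tau>k]\ge1/2$. Each stage before $\tau$ contributes at most $C|z|^2$ to the relative entropy, so (15) also gives $\mathrm{KL}(Q\|P)\le C\theta k$.

For small $\varepsilon$, the event $\{\tau>k\}$ implies an error in the environment $D^0$. Hence $P[\tau>k]\le\delta$. The inequality $\mathrm{KL}(Q\|P)\ge Q[A]\log(1/P[A])-\log2$, valid for every event $A$, yields

$$C\theta k\ge\tfrac12\log(1/\delta)-\log2.$$

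Together with (14), this proves the first assertion.

*Step 3: an unbalanced edge.* Here $b(p,d\mathbf 1)\ne0$ for some $d$ at some inner point $y_0$ of the edge. Label the two coins so that $b_1<0$ there. By continuity there are $d_1>d_2$ and $m,r\in(0,1)$ with $b_1\le-m$ on $[y_0-r,y_0+r]\subset(0,1)$. By (14) we may assume $\theta\le r$.

Start at $y_0$, and put $W=\exp(m(y-y_0)/\theta)$. On this interval $E\Delta W\le0$. From a point below the interval, the next value of $W$ is at most one. So the process $W$, stopped when $y$ first exceeds $y_0+r$, has mean at most $k+1$ at stage $k$. The probability of exceeding $y_0+r$ by stage $k$ is thus at most $(k+1)e^{-mr/\theta}$. For small $\varepsilon$ this probability must be at least $1-\delta$. Now apply (14). ∎

The quadratic bound is attained by a modification of the linear reward-inaction algorithm near the center of the simplex.

EXAMPLE 1. Let $M\ge3$. For $p\in S_M^0$ let $x=x(p)$ be the projection of $(\log p_1,\dots,\log p_M)$ on $H$. Let $a(p)$ be smooth and not identically zero, with $0\le a\le1/4$ and with support in $C_0=\{p\in S_M^0:|x(p)|\le1\}$. Define

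$$\pi_s(p)=p_s\big[1-a(p)(x_s-p\cdot x)\big],\qquad f^i_s=\pi_s/2,\qquad g^i_s=0,$$

with $\pi(p)=p$ outside $C_0$. Then $\sum_s\pi_s=1$ and $F_i=(e_i-\pi)/2$. Conditions (R.1)–(R.3) hold, and so does (13), with $\beta=1/4$.

Since $u=(p-\pi)/2$ is not identically zero, the algorithm is not absolutely expedient. Its functions $f^i_s$ do not depend on $i$, so it also belongs to the classical family of [2, 3].

PROPOSITION 5. *In Example* 1, *let $C_1\subset S_M^0$ be compact and let $0<\gamma<1$. There are $c,C>0$ such that*

$$\operatorname{Prob}[p(0),\dots,p(n)\in C_1]\le\theta^{-C}e^{-c\theta n}$$

*for all small $\theta$, all $n$, all $p(0)$, and all $D$ with $\max d_i-\min d_i\ge\gamma$.*

*Proof.* Put $h=\theta/2$. All estimates below are uniform in $p\in C_1$ and in $D$. It suffices to find a function $\Phi$ whose oscillation on $C_1$ is $O(\log(1/h))$ and which satisfies, on $C_1$,

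$$E\Delta\Phi\ge\gamma h/5,\qquad|\Delta\Phi|=O(\sqrt h).\tag{16}$$

Indeed, for a small fixed $\zeta>0$, (16) gives $Ee^{-\zeta\Delta\Phi}\le1-\zeta\gamma h/10$. Iterating this inequality proves the proposition.

Label the coins so that $d_1$ is largest and $d_M$ smallest. Let $\bar D$ be the projection of $D$ on $H$, so that $|\bar D|\ge\gamma/2$. Put $\rho=\eta\,a(p)$, and note that $0\le\rho\le d_1/4$.

A success of coin $i$ changes $\log p_s$ by $h(1_{\{s=i\}}-\pi_s)/p_s+O(h^2)$. Hence

$$E\Delta x=h(\bar D+\rho x)+O(h^2).\tag{17}$$

If $d_M\le d_1/4$, take $\Phi=x_1-x_M$. Since $|x_1-x_M|\le2$ on $C_0$, we get $E\Delta\Phi\ge hd_1/4-O(h^2)$. As $d_1\ge\gamma$, (16) follows.

Suppose now that $d_M>d_1/4$. Then every $d_i$ is at least $\gamma/4$. Because $M\ge3$, there is a unit vector $\xi\in H$ orthogonal to $\bar D$. Put

$$X=x\cdot\bar D/|\bar D|,\qquad z=\xi\cdot x/\sqrt h.$$

From (17),

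$$E\Delta X\ge h(\gamma/2-\rho)-O(h^2),\qquad E\Delta z=h\rho z+O(h^{3/2}),\qquad|\Delta z|=O(\sqrt h).$$

Since $\sum_i\xi_i=0$, we have $\sum_ip_i(\xi_i/p_i-t)^2\ge\sum_i\xi_i^2/p_i\ge1$ for every real $t$. Therefore $E(\Delta z)^2\ge\gamma h/5$ for small $h$.

For a constant $A\ge1$ let $\psi(z)=A\log(A+\sqrt{1+z^2})$. Its first and third derivatives are bounded. Differentiation shows that

$$z\psi'(z)\ge\tfrac14\,1_{\{|z|\ge1\}},\qquad\psi''(z)\ge\tfrac18\,1_{\{|z|\le1\}}-1/A.$$

By Taylor's formula,

$$E\Delta\psi\ge h(\gamma\rho/80-C'/A)-O(h^{3/2}),$$

where $C'$ does not depend on $A$. For a sufficiently large fixed $A$, the function $\Phi=X+(80/\gamma)\psi(z)$ satisfies (16). Since $|z|=O(h^{-1/2})$ on $C_1$, it also has the required oscillation. ∎

THEOREM 4. *For every $M\ge3$, the algorithm of Example* 1 *is ε-optimal but not absolutely expedient. For every sufficiently small $\varepsilon$, its sample complexity is $\Theta(\log^2(1/\delta))$.*

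*Proof.* Theorem 3 gives the lower bound. For the upper bound, take $\varepsilon$ smaller than every coordinate of every point of $C_0$. Choose $J,y,\gamma,\lambda,k_0$ as in the proof of Theorem 1, applied to the linear algorithm $f^i_s=p_s/2$.

If $J$ contains all the coins, no error is possible. Otherwise $\max d_i-\min d_i\ge\gamma$, and $\varepsilon\le y\le1-\varepsilon$ on $C_0$. Inequality (7) holds outside $C_0$. Let $\sigma$ be the first stage at which $y>1-\varepsilon/4$. Take $\theta$ small and $k=\lceil\theta^{-2}\rceil$.

Call a stage $l$ *bad* if $y(l)\ge3\varepsilon/4$ and the states $p(l),\dots,p(l+k_0)$ all lie outside $C_0$ and have $y\le1-\varepsilon/4$. By (I) and (II), the probability of a bad stage $l\le k$ is at most $2(k+1)e^{-\lambda\varepsilon/4}$.

Suppose that $\sigma>k$ and that there is no such stage. We have $y\ge3\varepsilon/4$ at stage zero and immediately after each visit to $C_0$. Hence every stage in $[k_0,k]$ comes at most $k_0+1$ stages after a visit to $C_0$. By (2), all coordinates at these stages are at least $\varepsilon(1-\theta)^{k_0+1}$. This is bounded below independently of $\theta$ and $D$, because $k_0=O(1/\theta)$.

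The process thus stays in a fixed compact subset of $S_M^0$ during $[k_0,k]$. By Proposition 5, this has probability at most $\theta^{-C}e^{-c\theta(k-k_0)}$.

After $\sigma$, the process is outside $C_0$ as long as $y\ge1-\varepsilon/2$. By (I), it falls below that level with probability at most $e^{-\lambda\varepsilon/4}$. Adding the three bounds gives

$$\mathcal E(\theta,\lceil\theta^{-2}\rceil,\varepsilon)\le e^{-c'/\theta}$$

for some $c'>0$ and all small $\theta$. This proves ε-optimality. Taking $\theta=c'/\log(1/\delta)$ proves the upper bound. ∎

Finally, we show why a converse must involve the number of trials. The proof uses steps that vanish rapidly at the boundary, a device used by Denisov and Walton [14] to obtain convergence with probability one.

THEOREM 5. *Consider an algorithm* (1) *in which, at every interior point, each coordinate is raised by some outcome. For every compact $C\subset S_M^0$ there is an algorithm of the same type that coincides with it on $C$ and is optimal for every permitted $\theta$.*

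*Proof.* Define a model algorithm by $f^i_s=p_i^2p_s^3$ and $g^i_s=p_i^2p_s^3$, omitting the rewards or the penalties if the given algorithm omits them. The model satisfies (S.1)–(S.3).

Let coin 1 be best, by a margin $\gamma$, and put $y=p_1$ and $w=w(\{1\},p)$. For the model, (6) shows that $y$ converges and that $\sum_kw<\infty$ almost surely. By (S.3) the limit is 0 or 1. Moreover $|\Delta y|\le\theta y^2$, so (6) gives

$$E\Delta\log y\ge\frac{E\Delta y}{y}-\frac{E(\Delta y)^2}{y^2}\ge\theta w\Big(\frac\gamma y-2\theta\Big)\ge0\qquad\text{when }y\le\gamma.$$

Thus $-\log y$ is a nonnegative supermartingale for as long as $y\le\gamma$, and it cannot tend to infinity. The model therefore converges to $e_1$ almost surely from every interior point.

Take a smooth function $\chi:S_M\to[0,1]$ that equals one on $C$ and has compact support $C'\subset S_M^0$. Mix the given updating functions and those of the model with weights $\chi$ and $1-\chi$. The result is Lipschitz and satisfies (R.1) and (R.2).

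Choose $\alpha>0$ with $\alpha\le y\le1-\alpha$ on $C'$. For the mixed algorithm, the mean of the positive part of $\Delta y$ is continuous and positive on $\{\alpha\le y\le1-\alpha/2\}$. So from any point of $C'$, the process reaches $y>1-\alpha/2$ within a bounded number of stages, with probability bounded below.

Outside $C'$ the process $1-y$ is a supermartingale. With probability at least $1/2$, the process therefore never returns to $C'$ after that. Hence $C'$ is visited finitely often almost surely. Paths that avoid $C'$ from a given stage on follow the model, so $p(k)\to e_1$ almost surely. ∎

## 6. CONCLUSIONS

The conditions given in [1] as sufficient for ε-optimality, together with the connectivity condition (S.3), characterize the Lipschitz algorithms of this class whose sample complexity has order $\log(1/\delta)$. Under (13), a violation of these conditions raises the order to at least $\log^2(1/\delta)$, which is attained for three or more coins. For two coins it raises the order to at least a power of $1/\delta$. Without a bound on the number of trials, the conditions are not necessary even for optimality. We have not determined the best dependence on $\varepsilon$ and $M$, nor whether Theorem 2 holds for updating functions that are merely continuous.
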